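\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EL}{\hat{\mathbb{E}}}
\newcommand{\Sph}{\mathbb{S}^{N-1}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}
\title{A Short Proof of Exact Recovery by Hierarchical Riemannian Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical Riemannian Pursuit (HRP) learns an orthogonal dictionary by a power iteration for an $\ell_3$ objective, followed by a subgradient method for an $\ell_1$ objective. Xue, Lau and Cai \cite{xue} showed that HRP over the sphere recovers an atom exactly from $O(\theta^{-3}N^5\log(N/\theta))$ Bernoulli-Gaussian samples, where $N$ is the dimension and $\theta$ is the sparsity level. However, their proof goes through the stationary points of a non-convex problem and takes several major steps from other papers. In this paper, we give a short, self-contained proof. One elementary inequality shows that the power iteration maps each cone of a nested family around an atom into a narrower one, and one covering argument handles the randomness in both stages. The same proof lowers the sample size to $O(\theta^{-2}N^4\log^3N)$ and allows every $\theta\in[1/N,1/2]$.
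\end{abstract}

\section{Introduction}
Many high-dimensional signals become sparse once they are written in a suitable basis, and \emph{sparse coding} seeks that basis from the signals alone. In the orthogonal model, one observes $\bm y_i=\bm D^*\bm x_i\in\mathbb R^N$, $i=1,\dots,L$, where the codes $\bm x_i$ are sparse and $\bm D^*$ is an unknown orthogonal matrix. The columns of $\bm D^*$ are called atoms. If $\bm d$ is an atom, then most of the numbers $\bm d^T\bm y_i$ vanish, so atoms can be sought by optimizing a measure of sparsity over the sphere.

The HRP scheme of Xue, Lau and Cai \cite{xue} does this in two stages. Stage One maximizes $\sum_i|\bm d^T\bm y_i|^3$ by the generalized power method (GPM) \cite{journee}. Stage Two minimizes $\sum_i|\bm d^T\bm y_i|$ over the hyperplane tangent to the sphere at the output of Stage One. Their main result \cite[Theorem 3]{xue} concerns Bernoulli-Gaussian codes with
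\begin{equation}\label{eq:old}
\frac1N<\theta<\frac1{12}\sqrt{\frac\pi2},\qquad L\ge C_5\,\theta^{-3}N^5\log(N/\theta).
\end{equation}
It states that, with high probability, $R>C_6\log N$ uniformly random initializations suffice for HRP to return an atom exactly, up to sign. Our aim is a simple and complete proof of this theorem.

\subsection{Contributions}
The argument is shorter than that of \cite{xue} for the following reasons.
\begin{itemize}
\item {\bf Shrinking Cones in Place of Stationary Points}: The proof in \cite{xue} pairs the gradient with $\bm e_n/d_n-\bm e_j/d_j$. This vector is unbounded as $d_j\to0$, and so is the resulting bound on the sampling error. Invariance of a good region, convergence to a stationary point, and the location of that point are then treated separately. We use instead the normals $\rho\bm e_n\pm\bm e_j$ to the faces of the cone $\{|d_j|\le\rho d_n\text{ for all }j\ne n\}$. These are bounded, so a single inequality shows that $\rho$ drops by a fixed amount at each step until the iterate is close to the atom.
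\item {\bf One Concentration Event for Both Stages}: We control three scalar functions of a sample by one net argument. On the resulting event, both stages are analyzed deterministically. Apart from elementary inequalities, the only fact quoted in the proof of the main theorem is the covering number of the sphere.
\end{itemize}
Nothing is lost by this simplification: Theorem \ref{thm:main} holds under weaker assumptions than \eqref{eq:old}.

\subsection{Related Work}
The only earlier proof of the theorem that we know is the one in \cite{xue}. It takes its concentration inequality from \cite{qugeo}, its convergence theorem for the GPM from \cite{mimo}, and its initialization estimate from \cite{bai}. For Stage Two it refers to the analogous argument in \cite{qlz}.

Several ideas below come from this literature. The good subsets are due to Gilboa, Buchanan and Wright \cite{gilboa} and Bai, Jiang and Sun \cite{bai}. The comparison \eqref{eq:gap} of two population coefficients is the computation behind \cite[Lemma 4]{xue}, which was adapted from \cite{bai}. Shen et al.\ \cite{shen} followed coordinate ratios to prove convergence of the \emph{population} GPM, and such ratios were used earlier for the perturbed tensor power method \cite{anand}. For $\ell_1$ subgradient descent on the sphere, \cite{bai} obtained the same sample size as ours, treating large and small coordinates by two different inequalities. Recently, Christie et al.\ \cite{iar} used a related amplification of the leading coordinate to analyze a different algorithm with binary codes.

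Our treatment of Stage Two follows Qu, Li and Zhu \cite{qlz}, who combine sharpness of the objective with Goffin's geometric step sizes \cite{goffin}. Lemma \ref{lem:init} is a result of \cite{bai}, and Lemma \ref{lem:scalar} is a classical truncation bound (see \cite{nagaev}). We claim no novelty for these statements, and give short proofs so that no step is left to a reference.

\subsection{Paper Organization and Notations}
Section \ref{sec:model} recalls the model and the algorithm. Section \ref{sec:theory} develops the recovery guarantee, and Section \ref{sec:con} concludes. The deferred proofs are in the appendices.

Bold letters denote vectors and matrices, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\bm e_n$ for the standard basis vectors, $\bm d_{-n}$ for $\bm d$ without its $n$-th entry, $\odot$ for the entrywise product, and $[N]=\{1,\dots,N\}$. The notation $\bm x\sim\mathcal{BG}(\theta)$ means $\bm x=\bm b\odot\bm g$, where all $b_j\sim\mathrm{Ber}(\theta)$ and $g_j\sim\mathcal N(0,1)$ are independent. Given $\bm b$, the variable $\bm v^T\bm x$ is centered Gaussian with variance $\|\bm b\odot\bm v\|^2$. We set $\gamma=\E|g_1|^3=2\sqrt{2/\pi}\in(1.5,1.6)$, so that $\E|g_1|=\gamma/2$. Sample averages are written $\EL h=\frac1L\sum_{i=1}^Lh(\bm x_i)$. The letters $C,C_0,C_1$ denote absolute constants, and $C$ may change from line to line.

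\section{Sparse Coding Problem and Hierarchical Riemannian Pursuit}\label{sec:model}
Throughout, $N\ge2$, $\theta\in[1/N,1/2]$, and $\bm x_1,\dots,\bm x_L\sim\mathcal{BG}(\theta)$ are independent. The algorithm commutes with orthogonal maps and its initialization is uniform, so we may take $\bm D^*=\bm I$, as in \cite{xue}. The targets are then $\pm\bm e_1,\dots,\pm\bm e_N$. Over the sphere, HRP runs as follows.
\begin{itemize}
\item {\bf Stage One} iterates $\bm d^{(t+1)}=\bm T(\bm d^{(t)})$ from $\bm d^{(0)}\in\Sph$, where
\begin{equation}\label{eq:gpm}
\bm M(\bm d)=\frac1{\gamma\theta}\EL\big[|\bm d^T\bm x|\,\bm x\bm x^T\big],\qquad \bm G(\bm d)=\bm M(\bm d)\bm d,\qquad \bm T(\bm d)=\frac{\bm G(\bm d)}{\|\bm G(\bm d)\|}.
\end{equation}
Here $\bm G$ is a positive multiple of the gradient of $\EL|\bm d^T\bm x|^3$, and its Jacobian is $2\bm M$. The output is $\bm r=\lim_t\bm d^{(t)}$.
\item {\bf Stage Two} restarts from $\bm d^{(0)}=\bm r$ and iterates
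\begin{equation}\label{eq:rpg}
\bm d^{(t+1)}=\bm d^{(t)}-\tau_t(\bm I-\bm r\bm r^T)\bm s(\bm d^{(t)}),\qquad\tau_t=\tau_0\eta^t,
\end{equation}
where $\bm s(\bm d)=\EL[\sign(\bm d^T\bm x)\bm x]$ is a subgradient of $F(\bm d)=\EL|\bm d^T\bm x|$. The output $\hat{\bm d}$ is the limit of this sequence, normalized to unit length.
\end{itemize}
We allow any step sizes with
\begin{equation}\label{eq:steps}
\tau_0>0,\qquad0<\eta<1,\qquad1-\eta^2\le\min\{\theta^2/25,\ \theta\tau_0\}.
\end{equation}
In \cite{xue}, $\tau_0=c_4\theta^{-3}N^{-4}$ and $1-\eta^2\le c_5\theta^{-2}N^{-4}$ for suitable constants $c_4,c_5$. Since $\theta N\ge1$, all these choices with $\eta<1$ satisfy \eqref{eq:steps} once $c_5\le\min\{c_4,1/25\}$. The interval printed in \cite{xue} also contains $\eta=1$, for which the iteration does not converge (Remark \ref{rem:eta}).

\section{Exact Recovery of One Atom}\label{sec:theory}
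Both stages commute with $\bm d\mapsto-\bm d$, so in the proofs we consider only the target $+\bm e_n$.

\subsection{Approximate Recovery at Stage One}
\subsubsection{Statistical Analysis}
Let $\mathcal H$ consist of the following functions of $\bm x$, for all $\bm u,\bm v\in\Sph$ and $n\in[N]$:
\begin{equation}\label{eq:class}
|\bm v^T\bm x|(\bm u^T\bm x)^2,\qquad|\bm v^T\bm x|,\qquad
\varphi_{n,\bm v}(\bm x)=\begin{cases}\sign(x_n)\,\bm v^T\bm x,&x_n\ne0,\\|\bm v^T\bm x|,&x_n=0.\end{cases}
\end{equation}
The first family serves Stage One, and the other two serve Stage Two. Let $\mathcal E(\Delta)$ be the event that $|\EL h-\E h|\le\Delta$ for every $h\in\mathcal H$.

\begin{lemma}[Uniform Concentration]\label{lem:conc}
If $L\ge N^3$, then $\mathcal E\big(C_0\sqrt{N\log L/L}\big)$ has probability at least $1-L^{-1}$.
\end{lemma}
\begin{proof}See Appendix \ref{app:conc}.\end{proof}

Write $\bar{\bm M}=\E\bm M$ and $\bar{\bm G}=\E\bm G$. The matrix $\bm M(\bm d)$ is symmetric and homogeneous of degree one in $\bm d$, and $\gamma>1$. Hence, on $\mathcal E(\theta\delta)$,
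\begin{equation}\label{eq:close}
\|\bm G(\bm d)-\bar{\bm G}(\bm d)\|\le\|\bm M(\bm d)-\bar{\bm M}(\bm d)\|\le\delta\qquad\text{whenever }\|\bm d\|\le1.
\end{equation}

\subsubsection{Landscape Analysis of the $\ell_3$-norm Objective}
\begin{defn}[Cones and Good Subsets]
For $n\in[N]$ and $\rho\in(0,1]$, let
\[
\mathcal K_n(\rho)=\{\bm d\in\Sph:\ d_n>0,\ \|\bm d_{-n}\|_\infty\le\rho d_n\}.
\]
For $\zeta>0$, the good subsets are $\mathcal S_\zeta^{(n\pm)}=\pm\mathcal K_n\big((1+\zeta)^{-1/2}\big)$.
\end{defn}
The key fact is that $\bar{\bm G}$ sends all of $\mathcal K_n(\rho)$ into the same cone, with a margin at every face.

\begin{lemma}[Population Cone Inequality]\label{lem:cone}
For every $\bm d\in\mathcal K_n(\rho)$ and $j\ne n$,
\[
\rho\,\bar G_n(\bm d)-|\bar G_j(\bm d)|\ge\tfrac14\rho(1-\rho^2)d_n^3.
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:cone}.\end{proof}

\subsubsection{Convergence Analysis of the GPM}
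The margin in Lemma \ref{lem:cone} absorbs the error \eqref{eq:close} and brings the iterates close to $\bm e_n$. The next lemma is needed only to show that they have a limit.

\begin{lemma}[Contraction near an Atom]\label{lem:contr}
On $\mathcal E(\theta/100)$, the map $\bm T$ is $0.95$-Lipschitz on each cap $\{\bm d\in\Sph:\|\bm d-\bm e_n\|\le1/10\}$.
\end{lemma}
\begin{proof}See Appendix \ref{app:contr}.\end{proof}

\subsubsection{Summary of Stage One}
\begin{theorem}[Approximate Recovery]\label{thm:one}
Let $\zeta\in(0,1]$, $\epsilon\in(0,1/10]$ and $\delta=\epsilon\zeta/(64N^{3/2})$. On $\mathcal E(\theta\delta)$, for every $n$ and every $\bm d^{(0)}\in\mathcal S_\zeta^{(n\pm)}$, the iterates of Stage One are well defined and converge to a point $\bm r$ with $\|\bm r\mp\bm e_n\|\le\epsilon$.
\end{theorem}
\begin{proof}See Appendix \ref{app:one}.\end{proof}

\subsection{Refined Recovery at Stage Two}
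The next result holds for all $\bm r$ near an atom simultaneously, so $\bm r$ may depend on the data.

\begin{theorem}[Exact Refinement]\label{thm:two}
Assume \eqref{eq:steps}. On $\mathcal E(\theta/20)$, for every $n$ and every $\bm r\in\Sph$ with $\|\bm r\mp\bm e_n\|\le1/10$, the iterates of Stage Two satisfy
\[
\Big\|\bm d^{(t)}-\frac{\bm e_n}{r_n}\Big\|\le\frac{\theta\tau_0}{5(1-\eta^2)}\,\eta^t\qquad\text{for all }t\ge0.
\]
In particular, $\hat{\bm d}=\pm\bm e_n$.
\end{theorem}
\begin{proof}See Appendix \ref{app:two}.\end{proof}

\begin{remark}[Sample Size for Each Stage]
By Lemma \ref{lem:conc}, the event in Theorem \ref{thm:one} has probability at least $1-L^{-1}$ when $L/\log L\ge CN^4/(\theta\zeta\epsilon)^2$. The proof of Theorem \ref{thm:two} uses only the last two families in \eqref{eq:class}, which are sub-Gaussian. For these, Appendix \ref{app:conc} applies with Hoeffding's inequality in place of Lemma \ref{lem:scalar} and with $H(\bm x)=\|\bm x\|$, and it then needs only $L\ge\max\{N,4\}$. Thus Stage Two alone succeeds when $L\ge C\theta^{-2}N\log(N/\theta)$, as in \cite[Theorem 2]{xue}.
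\end{remark}

\subsection{Exact Recovery from Random Initialization}
It remains to show that a random start is often good.

\begin{lemma}[Measure of the Good Subsets]\label{lem:init}
For $\zeta=1/(5\log N)$, a uniform point of $\Sph$ lies in one of the $2N$ sets $\mathcal S_\zeta^{(n\pm)}$ with probability at least $1/2$.
\end{lemma}
\begin{proof}See Appendix \ref{app:init}.\end{proof}

\begin{theorem}[Exact Recovery with Finitely Many Samples]\label{thm:main}
Let $\theta\in[1/N,1/2]$ and $L\ge C_1\theta^{-2}N^4\log^3N$. Run HRP, with step sizes satisfying \eqref{eq:steps}, from $R$ uniform points of $\Sph$ drawn independently of each other and of the data. With probability at least $1-L^{-1}-2^{-R}$, some run returns
\[
\hat{\bm d}\in\{\pm\bm e_1,\dots,\pm\bm e_N\}.
\]
With probability at least $1-L^{-1}-Ne^{-R/(2N)}$, every atom is returned, up to sign, by some run.
\end{theorem}
\begin{proof}
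Take $\zeta=1/(5\log N)$ and $\epsilon=1/10$ in Theorem \ref{thm:one}, so that $\delta=1/(3200N^{3/2}\log N)$. By Lemma \ref{lem:conc}, the event $\mathcal E(\theta\delta)$ has probability at least $1-L^{-1}$ as soon as $L/\log L\ge C\theta^{-2}N^4\log^2N$. Since $\theta\ge1/N$, this holds when $C_1$ is large enough.

On this event, Theorems \ref{thm:one} and \ref{thm:two} show that every start in $\mathcal S_\zeta^{(n\pm)}$ gives $\hat{\bm d}=\pm\bm e_n$. By Lemma \ref{lem:init}, all $R$ starts miss the good subsets with probability at most $2^{-R}$. By symmetry, they all miss $\mathcal S_\zeta^{(n+)}\cup\mathcal S_\zeta^{(n-)}$ with probability at most $(1-\frac1{2N})^R$. A union bound over $n$ gives the last claim.
\end{proof}

Since $\log^2N\le N$, the assumptions \eqref{eq:old} with $C_5=C_1$ imply those of Theorem \ref{thm:main}. For $R>C_6\log N$, the probability that no run returns an atom is at most $L^{-1}+N^{-C_6\log2}$. This proves \cite[Theorem 3]{xue}.

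\section{Conclusion}\label{sec:con}
We have proved exact recovery by HRP over the sphere from one uniform deviation bound, a cone inequality with a local contraction for Stage One, and sharpness for Stage Two. The sample size is still well above the order $N^2$ suggested by the experiments in \cite{xue}. Like the theorem of \cite{xue}, our result does not cover the version of HRP over the orthogonal group.

\appendix
\section{A Technical Lemma}
\begin{lemma}[Scalar Deviation Bound]\label{lem:scalar}
Let $\xi_1,\dots,\xi_L$ be independent copies of $\xi$, where $\E\xi=0$ and $\E\exp(|\xi|^{2/3})\le2$. For every $q>0$, with probability at least $1-6Le^{-q}$,
\[
\Big|\frac1L\sum_{i=1}^L\xi_i\Big|\le C\Big(\sqrt{q/L}+q^{3/2}/L\Big).
\]
\end{lemma}
\begin{proof}
Put $\xi'=\min\{\xi,q^{3/2}\}$ and $\lambda=\min\{\sqrt{q/L},1/(2\sqrt q)\}$. Then $\E\xi'\le0$ and $\lambda\xi'\le|\xi|^{2/3}/2$. From $e^y\le1+y+y^2e^{\max\{y,0\}}$ we get
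\[
\E e^{\lambda\xi'}\le1+\lambda^2\,\E\big[\xi^2e^{|\xi|^{2/3}/2}\big]\le e^{C\lambda^2}.
\]
By Chernoff's bound, $\frac1L\sum_i\xi_i'\le C\lambda+q/(\lambda L)$ except with probability $e^{-q}$. By Markov's inequality, $\xi_i'=\xi_i$ for all $i$ except with probability $2Le^{-q}$. The same applies to $-\xi$.
\end{proof}

\section{Proof of Lemma \ref{lem:conc}}\label{app:conc}
Each $h\in\mathcal H$ satisfies $|h|^{2/3}\le1+(\bm u^T\bm x)^2+(\bm v^T\bm x)^2$. Given $\bm b$, both linear forms are centered Gaussians of variance at most one. Hence Lemma \ref{lem:scalar} applies to $(h-\E h)/C$.

For $0<\alpha\le1$, the sphere has an $\alpha$-net with at most $(3/\alpha)^N$ points \cite[Corollary 4.2.13]{vershynin}. Take $\alpha=L^{-2}$. At most $(N+2)L^{6N}\le L^{7N}$ functions in $\mathcal H$ have their parameters $\bm u,\bm v$ in the net. Let $q=9N\log L$, and note that $q\le C\sqrt L$ because $N\le L^{1/3}$. By Lemma \ref{lem:scalar}, all these functions satisfy $|\EL h-\E h|\le C\sqrt{q/L}$, except with probability $6L^{1-2N}\le1/(2L)$.

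Moving $\bm u$ and $\bm v$ to their nearest net points changes $h(\bm x)$ by at most $\alpha H(\bm x)$, where $H(\bm x)=\|\bm x\|+3\|\bm x\|^3$. We have $\E H\le CN^{3/2}\le C\sqrt L$, and by Markov's inequality $\EL H\le2L\,\E H$ except with probability $1/(2L)$. The move then changes $\EL h-\E h$ by at most $\alpha(2L+1)\E H\le C/\sqrt L$. \qed

\section{Proof of Lemma \ref{lem:cone}}\label{app:cone}
Rotation invariance gives $\E[|\bm w^T\bm g|(\bm w^T\bm g)\bm g]=\gamma\|\bm w\|\bm w$. Conditioning on $\bm b$ and taking $\bm w=\bm b\odot\bm d$, we obtain
\begin{equation}\label{eq:pop}
\bar G_k(\bm d)=a_kd_k,\qquad a_k=\E\big[\,\|\bm b\odot\bm d\|\ \big|\ b_k=1\big]\in[\,|d_k|,1\,].
\end{equation}
Let $S=\sum_{k\ne j,n}b_kd_k^2$. The terms with $b_j=b_n=1$ contribute equally to $a_n$ and $a_j$, and the square root has slope at least $1/2$ on $(0,1]$. Therefore
\begin{equation}\label{eq:gap}
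a_n-a_j=(1-\theta)\,\E\Big[\sqrt{S+d_n^2}-\sqrt{S+d_j^2}\Big]\ge\tfrac14(d_n^2-d_j^2)\ge\tfrac14(1-\rho^2)d_n^2.
\end{equation}
Since $|d_j|\le\rho d_n$, we have $\rho\bar G_n-|\bar G_j|\ge\rho d_n(a_n-a_j)$, and the claim follows. \qed

\section{Proof of Lemma \ref{lem:contr}}\label{app:contr}
For a unit vector $\bm u$, we have $\E|\bm u^T\bm x|^3=\gamma\E\|\bm b\odot\bm u\|^3\le\gamma\E\|\bm b\odot\bm u\|^2=\gamma\theta$. H\"older's inequality then gives
\[
\|\bar{\bm M}(\bm w)-\bar{\bm M}(\bm e_n)\|\le\frac1{\gamma\theta}\sup_{\|\bm u\|=1}\E\big[|(\bm w-\bm e_n)^T\bm x|(\bm u^T\bm x)^2\big]\le\|\bm w-\bm e_n\|.
\]
By independence of the coordinates, $\bar{\bm M}(\bm e_n)$ is diagonal. Its $n$-th entry is $1$ and the others equal $\theta/2\le1/4$.

Let $\bm d,\bm d'$ lie in the cap and put $\bm v=\bm d-\bm d'$. Since $\bm v\perp\bm d+\bm d'$, we have $|v_n|=|\bm v^T(\bm e_n-\frac{\bm d+\bm d'}2)|\le\|\bm v\|/10$. Hence $\|\bar{\bm M}(\bm e_n)\bm v\|\le0.35\|\bm v\|$. Together with \eqref{eq:close}, this yields
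\[
\|\bm M(\bm w)\bm v\|\le(0.35+0.1+0.01)\|\bm v\|
\]
for every $\bm w$ on the segment from $\bm d'$ to $\bm d$. As $\bm G$ has Jacobian $2\bm M$, we get $\|\bm G(\bm d)-\bm G(\bm d')\|\le0.92\|\bm v\|$.

By \eqref{eq:close} and \eqref{eq:pop}, $\|\bm G(\bm d)\|\ge d_n^2-0.01\ge0.98$ on the cap. So $0.98\,\bm T(\bm d)$ is the projection of $\bm G(\bm d)$ onto the ball of radius $0.98$ about the origin. This projection is $1$-Lipschitz, and $0.92/0.98<0.95$. \qed

\section{Proof of Theorem \ref{thm:one}}\label{app:one}
Put $\rho_*=\epsilon/\sqrt N$ and $\rho_0=(1+\zeta)^{-1/2}$. Let $\rho\in[\rho_*,\rho_0]$ and $\bm d\in\mathcal K_n(\rho)$. Then $1-\rho^2\ge\zeta/2$ and $d_n^2\ge1/N$. Moreover, $1\le d_n^2(1+N\rho^2)$ gives $(\rho d_n)^{-2}\le\rho^{-2}+N\le4N/\epsilon^2$. The margin in Lemma \ref{lem:cone} is therefore at least
\[
\frac14\cdot\frac{\epsilon}{2\sqrt N}\cdot\frac\zeta2\cdot\frac1N=4\delta.
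\]
By \eqref{eq:close}, $\rho G_n(\bm d)-|G_j(\bm d)|\ge2\delta$ for all $j\ne n$. In particular, $G_n(\bm d)>0$. Also $G_n(\bm d)\le1+\delta\le2$ by \eqref{eq:pop}, so $|G_j(\bm d)|\le(\rho-\delta)G_n(\bm d)$. We have shown that
\begin{equation}\label{eq:shrink}
\bm T\big(\mathcal K_n(\rho)\big)\subseteq\mathcal K_n(\rho-\delta)\qquad\text{for all }\rho\in[\rho_*,\rho_0].
\end{equation}
By induction, $\bm d^{(t)}\in\mathcal K_n(\max\{\rho_0-t\delta,\rho_*\})$, so $\bm d^{(t)}\in\mathcal K_n(\rho_*)$ for all $t\ge1/\delta$. Every $\bm d$ in this last set satisfies
\[
\|\bm d-\bm e_n\|^2=2(1-d_n)\le\frac{1-d_n^2}{d_n^2}\le N\rho_*^2=\epsilon^2.
\]
By Lemma \ref{lem:contr}, the distances $\|\bm d^{(t+1)}-\bm d^{(t)}\|$ decay geometrically for $t\ge1/\delta$. Hence the iterates converge, and the limit is within $\epsilon$ of $\bm e_n$. \qed

\section{Proof of Theorem \ref{thm:two}}\label{app:two}
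Put $\bm z=\bm e_n/r_n$ and $\mu=\theta/5$. The point $\bm z$ and all the iterates lie in the hyperplane $\bm r^T\bm d=1$.

\subsection{Sharpness of the Objective}
A unit vector $\bm v\perp\bm r$ has $|v_n|=|\bm v^T(\bm e_n-\bm r)|\le0.1$, and so $\|\bm v_{-n}\|\ge0.9$. Jensen's inequality gives $\E\|(\bm b\odot\bm v)_{-n}\|\ge\theta\|\bm v_{-n}\|$. Hence
\[
\E\varphi_{n,\bm v}=\frac\gamma2\Big(\theta v_n+(1-\theta)\E\|(\bm b\odot\bm v)_{-n}\|\Big)\ge\frac{\gamma\theta}2(-0.1+0.45)\ge\frac\theta4,
\]
and $\EL\varphi_{n,\bm v}\ge\mu$. For $\lambda\ge0$, we have $|(\bm z+\lambda\bm v)^T\bm x|-|\bm z^T\bm x|\ge\lambda\varphi_{n,\bm v}(\bm x)$. Averaging over the samples and using the subgradient inequality, we obtain
\begin{equation}\label{eq:sharp}
\bm s(\bm d)^T(\bm d-\bm z)\ge F(\bm d)-F(\bm z)\ge\mu\|\bm d-\bm z\|\qquad\text{whenever }\bm r^T\bm d=1.
\end{equation}
Also, $\bm v^T\bm s(\bm d)\le\EL|\bm v^T\bm x|\le\gamma/2+\theta/20\le1$ for every unit vector $\bm v$, so $\|\bm s(\bm d)\|\le1$.

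\subsection{Convergence of the Iterates}
Let $\kappa=\mu/(1-\eta^2)$ and $y_t=\|\bm d^{(t)}-\bm z\|/\tau_t$. We must show that $y_t\le\kappa$. By \eqref{eq:steps}, $\kappa\ge1/\mu\ge2\mu$ and $\kappa\tau_0\ge1/5$. Since $r_n\ge0.995$, we have $\|\bm r-\bm z\|\le0.1+(1/r_n-1)\le1/5$, so $y_0\le\kappa$. If $y_t\le\kappa$, then \eqref{eq:rpg} and \eqref{eq:sharp} give
\[
\eta^2y_{t+1}^2\le y_t^2-2\mu y_t+1\le\kappa^2-2\mu\kappa+1\le\kappa^2-\mu\kappa=\eta^2\kappa^2.
\]
The second inequality holds because, for $\kappa\ge2\mu$, the quadratic attains its maximum over $[0,\kappa]$ at $\kappa$. This completes the induction. \qed

\begin{remark}[The Endpoint $\eta=1$]\label{rem:eta}
This remark is not used in the proof. It explains why $\eta<1$ is necessary, a condition also imposed in \cite{qlz}. If $\eta=1$, then by \eqref{eq:sharp} every step from a point other than $\bm z$ has length at least $\mu\tau_0$. Convergence would force the iterates to stop at $\bm z$, so $\bm r$ would be parallel to $\bm s=\EL[\sign(x_n)\bm x]$, with $\sign(0)=0$. Since $\bm T(\bm r)=\bm r$, the vector $\bm G(\bm s)$ would be parallel to $\bm s$.

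Fix $j\ne n$. With high probability, some sample has $x_{i,n}=0\ne x_{i,j}$ and another has both entries nonzero. Then $s_n>0$ and, almost surely, $\bm s^T\bm x_i\ne0$. Changing the length of $\bm x_i$ leaves $\bm s$ fixed and moves $\bm G(\bm s)$ strictly monotonically along $\bm x_i$, which is not parallel to $\bm s$. So at most one value of $\|\bm x_i\|$ permits convergence, and that value has probability zero.
\end{remark}

\section{Proof of Lemma \ref{lem:init}}\label{app:init}
Represent the uniform point as $\bm g/\|\bm g\|$. Substituting $g_n\mapsto\sqrt{1+\zeta}\,g_n$ in the Gaussian integral gives
\[
\Pr\big[g_n^2\ge(1+\zeta)\|\bm g_{-n}\|_\infty^2\big]=\sqrt{1+\zeta}\ \E\big[e^{-\zeta g_n^2/2}\,\mathbf 1\{|g_n|=\|\bm g\|_\infty\}\big].
\]
Summing over $n$, the probability in question is at least $\E Y^{-2\zeta}$, where $Y=\max_ne^{g_n^2/4}$. Now $\E Y\le\sqrt2N\le N^{3/2}$, so Jensen's inequality gives $\E Y^{-2\zeta}\ge N^{-3\zeta}=e^{-3/5}>1/2$. \qed

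\end{document}
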